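# How Much Choice Overload Can Optimal Learning Generate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker pays for Brownian signals about independent alternatives, each with a high or a low payoff, and then adopts one of them or takes an outside option. The alternatives have the same two payoff values, signal noise and learning cost, but may have different priors. Ke and Villas-Boas observed that adding an alternative can lower the probability that anything is adopted. We ask by how much.

When the outside option is worth at least the midpoint of the two payoffs, we solve the problem for any number of alternatives. No enlargement of any menu then lowers the adoption probability by more than a constant $\gamma\approx0.0685$, and this constant is sharp. When learning is cheap and the outside option is just above the low payoff, overload can be total. For every $n\ge2$ there are parameters under which the adoption probability is arbitrarily close to one with $n$ identical alternatives and arbitrarily close to zero with $n+1$.

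Keywords: *Choice Overload; Bayesian Learning; Search Theory; Optimal Stopping; Assortment Size*

JEL Classification: D11, D83, M31

## 1. Introduction

People who are offered more options sometimes become less likely to take any of them (Iyengar and Lepper 2000). Consider a tenant who is ready to sign for an apartment. An agent shows her a second one. To compare the two she investigates the first more closely, finds a defect, dislikes the second as well, and stays where she is. She has acted rationally, yet the additional option has cost the agent a lease.

Ke and Villas-Boas (2019) show that this happens when a decision maker (DM) learns optimally and gradually about two alternatives with binary payoffs. They propose it as a rational account of choice overload. Their argument shows that the effect exists. It does not say whether the effect can be large, or whether it can be caused by the size of a menu alone. We answer both questions in their model.

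We first consider an outside option worth at least the midpoint of the high and low payoffs. For any number of alternatives and any priors, the value function and the adoption likelihood are determined by one ordinary differential equation (Theorem 1). Overload is then small. Whatever the menu, the additions and the learning cost, the adoption likelihood falls by at most 6.85 percentage points, and this bound is sharp up to rounding (Theorem 2). Among identical alternatives, only the step from one to two can reduce adoption.

We then let the learning cost vanish while the outside option approaches the low payoff at a specified rate. With identical alternatives, the adoption likelihood tends to one for all menus below a critical size. Above that size it drops to the probability that some alternative has a high payoff, which can be arbitrarily small (Theorem 3). The drop can be placed between any $n\ge2$ and $n+1$.

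The intuition for the drop is as follows. With a poor outside option, the DM can hold one alternative in reserve, investigate the others, and adopt the reserve if they all disappoint. A larger menu makes it more attractive to test the reserve first, because good news about it saves investigating all the others. Beyond a critical size the test becomes so thorough that a reserve that fails it is no longer acceptable.

The problem is related to the literature on search. Overload cannot occur in the model of Weitzman (1979), where final choices are those of a random utility model (Armstrong 2017, Choi et al. 2018). Holding an alternative in reserve appears in Doval (2018), where inspection is optional but fully revealing. Ke et al. (2016) study gradual search with constant belief volatility, including more than two products. Their model is the limit in which our constant $\gamma$ is attained.

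Other explanations of overload rely on how the seller designs or prices the menu (Kamenica 2008, Kuksov and Villas-Boas 2010, Nocke and Rey 2024), or on regret under ambiguity (Auster and Che 2025). Matějka and McKay (2015) show that adding an option can raise the choice probability of another under rational inattention. In our setting the DM is Bayesian, and an addition says nothing about the alternatives already present. We know of no earlier sharp bound on overload in a learning model, or of an earlier example of total overload among independent identical alternatives under Bayesian learning.

Our methods also have precedents. Theorem 1 extends the two-alternative solution of Ke and Villas-Boas, who treat three alternatives numerically. Its verification uses separately concave functions, as in Aumann and Hart (1986) and Mandelbaum et al. (1990). Ernst et al. (2020) and Simchi et al. (2027) study following the leader when exactly one alternative is good, so that adoption is not at issue. The proof of Theorem 3 starts from information inequalities in the style of Chernoff (1959).

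Section 2 sets up the problem. Section 3 solves it for a high-value outside option, Section 4 gives the results on overload, and Section 5 concludes. Proofs are in the Appendix. References to numbered items in Ke and Villas-Boas are to their June 2017 version.

## 2. Optimal Learning Problem

A *menu* $S$ consists of $n\ge1$ alternatives with independent payoffs in $\{\underline\pi,\underline\pi+\Delta\pi\}$. The outside option pays $\pi_0$. Learning about an alternative costs $c$ per unit of time and reveals a Brownian motion whose drift is its payoff and whose variance rate is $\sigma^2$.

After rescaling payoffs and time, alternative $i$ pays $\theta_i\in\{0,1\}$, and the outside option and the flow cost are
$$x_0=\frac{\pi_0-\underline\pi}{\Delta\pi}\in(0,1),\qquad \kappa=\frac{2\sigma^2c}{(\Delta\pi)^3}>0 .$$
Let $x_i\in(0,1)$ be the belief that $\theta_i=1$, and let $z_i=\ln(x_i/(1-x_i))$. If $T_i(t)$ is the time spent on $i$ by time $t$, then
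$$z_i(t)=z_i(0)+(2\theta_i-1)T_i(t)+\sqrt2\,W_i(T_i(t)),\tag{1}$$
with independent standard Brownian motions $W_i$. The beliefs are orthogonal continuous martingales with $d\langle x_i\rangle=2x_i^2(1-x_i)^2\,dT_i$.

A strategy specifies a nonanticipating allocation of time, a stopping time $\tau$ with finite mean in every state $\theta$, and a final choice. Randomization is allowed. The value $V$ is the supremum of the expected final payoff less $\kappa\mathbb E\tau$. The associated Hamilton–Jacobi–Bellman equation is
$$\max\Big\{\max_i x_i^2(1-x_i)^2V_{x_ix_i}-\kappa,\ \max\{x_0,x_1,\dots,x_n\}-V\Big\}=0.\tag{2}$$

The *adoption likelihood* $P(S)$ is the probability that an optimal strategy adopts an alternative rather than taking the outside option. More generally, $P(S)$ may be any limit of adoption probabilities along strategies whose payoffs tend to $V$. Our results hold for every such choice, so they do not depend on existence or uniqueness of an optimal strategy.

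The payoff of a fixed strategy is affine in $x_0$, with slope equal to its probability of taking the outside option. Hence
$$1-P(S)=\partial V/\partial x_0\tag{3}$$
wherever the derivative exists. For menus $S\subset S'$, the *overload* is $P(S)-P(S')$.

## 3. Optimal Learning Strategy

Define
$$\varphi(x)=\kappa(2x-1)\ln\frac{x}{1-x},\qquad\text{so that}\qquad \varphi''(x)=\frac{\kappa}{x^2(1-x)^2}.$$
For $y\le X$, let $B(y,X)=\int_y^X(t-y)\varphi''(t)\,dt$. The thresholds $\underline x<\overline x$ of the single-alternative problem solve
$$\varphi'(\overline x)-\varphi'(\underline x)=1,\qquad x_0=\underline x+B(\underline x,\overline x).$$
Thus $\varphi''$ is a probability density on $[\underline x,\overline x]$ with mean $x_0$. Both thresholds increase smoothly with $x_0$. By symmetry, $\underline x+\overline x\ge1$ if and only if $x_0\ge1/2$.

Order the beliefs as $x_1\ge\dots\ge x_n$. We call alternative 1 the *leader* and the others *followers*. Let $k(m)$ be the number of followers with belief above $m$, and let $X$ solve
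$$X'(m)=k(m)\,\frac{1+\varphi'(m)-\varphi'(X(m))}{\varphi''(X(m))\,(X(m)-m)},\qquad X(\underline x)=\overline x .\tag{4}$$
The solution is constant once $m$ has passed all the followers. Denote that constant by $\widehat X$.

**THEOREM 1:** *Suppose $x_0\ge1/2$. For every $\kappa>0$ and every menu:*

1. *If $x_1\le\underline x$, then $V=x_0$ and $P=0$.*
2. *If $x_1\ge\widehat X$, then $V=x_1$ and $P=1$.*
3. *If $\underline x<x_1<\widehat X$, then $V=x_1+B(x_1,\widehat X)$, the maximum in (2) is attained by learning about the leader, and*
$$1-P=\exp\Big(-\int_{\underline x}^{x_1}\frac{1+k(m)}{X(m)-m}\,dm\Big).\tag{5}$$

For two alternatives, (4) is equation (27) of Ke and Villas-Boas, and (5) agrees with their Theorem 4.

Formula (5) displays two opposing effects of an additional follower. It raises $k$, giving the DM another chance to find something worth adopting. It also raises the adoption threshold $X$, so that every alternative must pass a harder test. Overload occurs when the second effect dominates.

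## 4. Adoption Likelihood and Choice Overload

### High-Value Outside Option

Define
$$\gamma=\max_{u\ge0}\frac{u-1+e^{-u}}{2(1+e^{u})}\approx0.0685 .$$
The maximizer $u^*\approx1.81$ is the positive root of $2-u=e^{-u}+e^{-2u}$.

**THEOREM 2:** *Suppose $x_0\ge1/2$, and let $S\subset S'$ be any two menus.*

1. *$P(S')\ge P(S)-\gamma$.*
2. *If the two highest beliefs in $S$ are equal, then $P(S')\ge P(S)$.*
3. *The constant $\gamma$ cannot be reduced. It is approached with $x_0=1/2$, $|S|=1$ and $|S'|=2$ as $\kappa\to\infty$.*

The worst case is therefore a single distraction from a single acceptable alternative. Large additions do no more harm than that.

Write $P_n$ for the adoption likelihood with $n$ alternatives that share a prior $x$. Part 2 gives $P_2\le P_3\le\cdots$ when $x_0\ge1/2$. The first step is exceptional, since Theorem 1 gives $P_1=1>P_2$ whenever $x\ge\overline x$.

### Low-Value Outside Option

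Neither the bound nor this monotonicity survives when the outside option is poor.

**THEOREM 3:** *Fix a prior $x\in(0,1)$ and a number $b>0$. Let $\Lambda=\ln(1/\kappa)$ and*
$$x_0=\kappa\ln\frac{1}{b\kappa\Lambda}.$$
*Then, for each fixed $n\ge1$,*
$$\lim_{\kappa\to0}P_n=\begin{cases}1,& n<b+2,\\[2pt] 1-(1-x)^n,& n>b+2.\end{cases}$$

Taking $b=n-3/2$ and $x$ small gives the following.

**COROLLARY 1:** *For every $n\ge2$ and $\varepsilon>0$, there are $x$, $\kappa$ and $x_0\in(0,1/2)$ such that $P_1,\dots,P_n>1-\varepsilon$ and $P_{n+1}<\varepsilon$.*

To see where $b+2$ comes from, suppose that the reserve has a high payoff. Confirming this takes time about $\Lambda$, while eliminating the other alternatives takes about $(n-1)\Lambda$. Confirmation therefore saves $(n-2)\Lambda$. If instead the reserve has a low payoff, lowering its log odds by one unit wastes one unit of time. So the reserve is worth testing until its odds fall to about $1/((n-2)\Lambda)$.

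The outside option in Theorem 3 is such that a lone alternative is acceptable when its odds exceed about $1/(b\Lambda)$. A tested reserve remains acceptable exactly when $n-2<b$. The proof shows that no other strategy changes this comparison.

## 5. Conclusion

The strength of rational choice overload in this model depends on the outside option. If it is worth at least the midpoint of the payoffs, no additions can lower adoption by more than about seven percentage points. If it is just above the low payoff and learning is cheap, one more identical alternative can eliminate almost all adoption.

The second result is asymptotic and concerns a narrow range of outside options. Its error terms vanish slowly, and we do not estimate the effect at moderate costs. The largest possible overload for a fixed $x_0<1/2$ remains open.

## APPENDIX

**Preliminaries for Theorems 1 and 2:**

Along a solution of (4), write
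$$N=1+k,\qquad d=X-m,\qquad p=1+\varphi'(m)-\varphi'(X),$$
$$\rho=\frac{p}{d\sqrt{\varphi''(m)\varphi''(X)}},\qquad a=\frac{\varphi''(m)}{p^2}.$$
Then $p(\underline x)=0$ and
$$p'=\varphi''(m)-kp/d.\tag{A1}$$
Hence $p>0$ for $m>\underline x$. It follows that $X$ is nondecreasing and stays below 1.

While $k\ge1$, the gap $d$ cannot reach zero, because $X'\to\infty$ as $d\to0$. So the solution exists up to the highest follower, where $d>0$. By the comparison theorem, $X$ is nondecreasing in the function $k$. These statements also hold for piecewise constant $k$ with real values $k\ge1$.

**LEMMA A1:** *If $x_0\ge1/2$ and $k\ge1$ on $[\underline x,t)$, then $\rho\le1$ on $[\underline x,t]$. The same holds for $x_0$ slightly below $1/2$.*

For $k=1$ this is condition (30) of Ke and Villas-Boas.

*Proof.* Let $s(x)=x(1-x)$. Then $\rho=p\,s(m)s(X)/(\kappa d)$ and $X'=k\rho\,s(X)/s(m)$. We also have
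$$s(m)+d\,s'(m)=s(X)+d^2,\qquad s(X)-d\,s'(X)=s(m)+d^2.$$
Together with (A1), these give
$$d\,s(m)\frac{\rho'}{\rho}=s(X)\Big(1+\frac1\rho\Big)+d^2-k\big[s(m)(1+\rho)+\rho d^2\big].$$
When $\rho\ge1$, the right side is at most $2[s(X)-s(m)]=2d(1-m-X)$. This is nonpositive because $m+X\ge\underline x+\overline x\ge1$. Since $\rho(\underline x)=0$, the first claim follows.

If $x_0$ is slightly below $1/2$, the same argument applies for $m\ge1-\overline x$. On the short interval $[\underline x,1-\overline x]$ we have $p\le\varphi'(1-\overline x)-\varphi'(\underline x)$, $d\ge2\overline x-1$ and $\varphi''\ge16\kappa$. Hence $\rho<1$ there. ∎

Set $v=m+B(m,X)$. For $v>m$ this determines $X$, and hence $p$, as a function of $(m,v)$. Implicit differentiation gives
$$X_v=\frac1{\varphi''(X)d},\qquad p_v=-\frac1d,\qquad p_{vv}=\frac{\rho^2a}{d},\qquad p_m+pp_v=\varphi''(m).$$
Equation (4) becomes
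$$v'=N\,p(m,v),\qquad v(\underline x)=x_0.\tag{A2}$$

Fix a terminal level $t$. Let $\Psi(m,v)$ be the value at $t$ of the solution of this differential equation through $(m,v)$, so that $\Psi_m+Np\Psi_v=0$. Let $R=\Psi_v$ and $Q=\Psi_{vv}$, evaluated along (A2). Differentiating in $v$ gives
$$R'=\frac NdR,\qquad Q'=\frac Nd\,(2Q-\rho^2aR),\qquad R(t)=1,\quad Q(t)=0.\tag{A3}$$

**Proof of Theorem 1: Value Function and Adoption Likelihood:**

*Proof.* Let $\widehat V$ be the proposed value function. It is continuous. In case 3 it equals $v(x_1)$, so it dominates $\max\{x_0,x_1\}$ in all three cases. Since $p\ge0$, in case 3 we also have $\widehat V\le\widehat X<1$.

*Step 1: Derivatives.* Consider case 3 and take $t=x_1$. For the leader, $\widehat V_{x_1}=p$ and $\widehat V_{x_1x_1}=\varphi''(x_1)$.

Let $j$ be a follower whose belief $m=x_j>\underline x$ differs from all the others. Then $\widehat V=\Psi(m,v(m))$. Here $\Psi$ is computed with the $j-1$ higher alternatives, and $v'=jp$. Using $\Psi_m=-(j-1)p\Psi_v$ and $p_m+pp_v=\varphi''(m)$, we obtain
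$$\widehat V_{x_j}=pR,\qquad \widehat V_{x_jx_j}=\varphi''(m)R+p^2Q=\varphi''(m)+p^2E,\tag{A4}$$
where $E=Q-(1-R)a$.

*Step 2: $E\le0$ on $(\underline x,x_2]$.* At $m=x_2$ we have $\Psi=x_1+B(x_1,X(m,v))$. Therefore $R=(X-x_1)/d$ and $Q=(1-R)\rho^2a$. Lemma A1 gives $E(x_2)\le0$.

For $m<x_2$, equation (A1) and $d<1-m$ give
$$\frac{a'}a=-\frac2m+\frac2{1-m}-\frac{2\varphi''(m)}p+\frac{2k}d\le\frac{2N}d .$$
By (A3) and Lemma A1,
$$E'\ge\frac{2N}dE+\frac Nd\,aR(1-\rho^2)\ge\frac{2N}dE .$$
Integrating backward from $x_2$ gives $E\le0$.

*Step 3: $V\le\widehat V$.* Along a line parallel to an axis, the formula for $\widehat V$ changes at finitely many points. The first derivative is continuous at each of them:

- At ties, both sides are given by $pR$.
- At $\underline x$, we have $p=0$.
- At $x_1=\widehat X$, we have $p=1$ for the leader and $R=0$ for the followers.

Steps 1 and 2 therefore show that $\widehat V-\sum_i\varphi(x_i)$ is concave in each coordinate. Under any strategy it is a local supermartingale, by mollification and Itô's formula. The process $\sum_i\varphi(x_i(t))-\kappa t$ is a local martingale. Hence $\widehat V(\mathbf x(t))-\kappa t$ is a local supermartingale. Since $\widehat V$ is bounded and $\mathbb E\tau<\infty$, no strategy earns more than $\widehat V$.

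*Step 4: $V\ge\widehat V$.* The payoff of a fixed strategy is affine in each prior, so $V$ extends to a lower semicontinuous function on $[0,1)^n$. Moreover, $V-\varphi(x_i)$ is concave in $x_i\in(0,1)$. Indeed, the DM can first learn about $i$ until its belief leaves a given interval, at an expected cost equal to the expected increase in $\varphi(x_i)$.

Suppose $\widehat V-V$ is positive somewhere. It is at most $1-\max_ix_i$. So for small $\delta>0$, the function $\widehat V-V+\delta\sum_ix_i^2$ attains its maximum at a point where $\widehat V>V$. This point is in case 3.

At this point $\widehat V-\varphi(x_1)$ has second derivative zero in $x_1$. This is also true at a tie for the lead, because $E\to0$ in (A4) as a follower approaches the leader. The maximized function therefore has positive symmetric second differences in $x_1$ for small steps, a contradiction.

*Step 5: Adoption likelihood.* By Lemma A1, Steps 1–4 also apply slightly below $x_0=1/2$, so we may differentiate on both sides of any $x_0\ge1/2$.

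In case 3, $V=\Psi(\underline x,x_0)$. The dependence through $\underline x$ contributes nothing, because $p(\underline x)=0$. Hence $\partial V/\partial x_0=R(\underline x)$, which is the right side of (5).

In cases 1 and 2 the derivative is 1 and 0, respectively. This includes their boundaries, where $V-x_0$ and $V-x_1$ vanish quadratically. Now apply (3). ∎

**Proof of Theorem 2: The Sharp Bound on Overload:**

Let $w(m)=\exp(-\int_{\underline x}^mN/d)$ and $h=w/d$. Then
$$(\ln h)'=-(k+X')/d\le0.$$
We need two lemmas, both for $x_0\ge1/2$.

**LEMMA A2:** *If $1\le k_0\le k_1$ on $[\underline x,t)$, then $w(t)$ is no larger under $k_1$ than under $k_0$.*

*Proof.* Put $k_\lambda=k_0+\lambda\delta$, where $\delta=k_1-k_0$ and $\lambda\in[0,1]$. We have $\ln w(t)=\int_{\underline x}^tNp_v\,dm$. Equations (A2) and (A3) give
$$\partial_\lambda v(m)=\int_{\underline x}^m\delta(y)p(y)\frac{R(y)}{R(m)}\,dy,\qquad \frac{Q(y)}{R(y)}=\int_y^tN(m)p_{vv}(m)\frac{R(y)}{R(m)}\,dm .$$
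Consequently
$$\partial_\lambda\ln w(t)=\int_{\underline x}^t\frac{\delta\,(Y-1)}{d}\,dm,\qquad\text{where } Y=\frac{pdQ}{R}.$$
From (A1), (A3) and $X'/d=k\rho^2\varphi''(m)/p$,
$$Y'=\frac{\varphi''(m)}{p}\big[(1+k\rho^2)Y-(1+k)\rho^2\big].$$
By Lemma A1, $Y'\ge0$ whenever $Y\ge1$. Since $Y(t)=0$, we must have $Y\le1$ throughout. Hence $\partial_\lambda\ln w(t)\le0$. ∎

**LEMMA A3:** *If $t\le\overline x$ and $k\ge1$ is nonincreasing on $[\underline x,t)$, then $h(t)(X(t)-\overline x)\le\gamma$.*

*Proof.* Use $u=-\ln w$ as the independent variable, and denote derivatives in $u$ by dots. Put $\alpha=1/N$, which is nondecreasing and at most $1/2$. Put $r=p/\varphi''(X)$ and $f=1-e^{-u}$.

Since $m<X$ and $m+X\ge1$, we have $\varphi''(m)\le\varphi''(X)$ and $\varphi'''(X)\ge0$. Thus
$$\dot X=(1-\alpha)r,\qquad \dot d=(1-\alpha)r-\alpha d,\qquad \dot r\le\alpha d-(1-\alpha)r .$$
The ratio $\xi=r/(r+d)$ therefore satisfies $\dot\xi\le\alpha-\xi$, with $\xi(0)=0$. As $\alpha$ is nondecreasing, $\xi\le\alpha f$. It follows that
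$$(1-\alpha)\frac rd\le\frac{\alpha(1-\alpha)f}{1-\alpha f}\le\frac{f}{2(2-f)} .$$

Let $Z=(X-\overline x)/d$, which lies in $[0,1]$ because $m\le\overline x$. Then $Z(0)=0$ and
$$\dot Z=(1-\alpha)\frac rd(1-Z)+\alpha Z\le\frac{f}{2(2-f)}(1-Z)+\frac Z2 .$$
The corresponding linear equation has the solution $(u-f)/(2(2-f))$. Hence
$$h\,(X-\overline x)=e^{-u}Z\le\frac{u-1+e^{-u}}{2(1+e^u)}\le\gamma .\qquad∎$$

*Proof of Theorem 2.* Let $y$ be the highest belief in $S$. If $y\le\underline x$, then $P(S)=0$ and parts 1 and 2 are immediate. So assume $y>\underline x$.

If $S'$ contains beliefs above $y$, lower them to $y$. This leaves (4) unchanged below $y$, so by Theorem 1 it cannot reduce $1-P(S')$. We may therefore assume that both menus have leader $y$, and that $k_S\le k_{S'}$.

Let $m_S$ be the highest follower's belief in $S$. If it is below $\underline x$, or there is no follower, set $m_S=\underline x$. Define $m_{S'}$ likewise. Integrating the last stretch of (5), on which $k=0$, gives
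$$1-P(S)=h_S(m_S)\,(\widehat X_S-y)^+,$$
and similarly for $S'$.

Lemma A2 gives $w_{S'}(m_S)\le w_S(m_S)$. If $m_S=y$, this is part 2.

For part 1, recall that $X_{S'}\ge X_S$ and that $h$ is nonincreasing. Hence
$$h_{S'}(m_{S'})\le h_{S'}(m_S)\le h_S(m_S).$$
Since $\widehat X_{S'}\ge\widehat X_S\ge\overline x$, we obtain
$$P(S)-P(S')\le h_{S'}(m_{S'})\,(\widehat X_{S'}-\overline x).$$
If $m_{S'}\le\overline x$, this is at most $\gamma$ by Lemma A3. If $m_{S'}>\overline x$, Lemma A3 at $t=\overline x$ gives $1-P(S')\le w_{S'}(\overline x)\le\gamma$. This proves part 1.

For part 3, take $x_0=1/2$, $S=\{\overline x\}$ and $S'=\{\overline x,m\}$ with $\underline x<m<\overline x$. The overload equals $h(m)(X(m)-\overline x)$.

Rescale $[\underline x,\overline x]$ to $[0,1]$. As $\kappa\to\infty$, the original interval shrinks to the point $1/2$, so the rescaled density $\varphi''$ tends to 1 locally uniformly. The solutions of (4) converge accordingly.

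With $\varphi''\equiv1$ and $k=1$, every inequality in the proof of Lemma A3 before the final maximization is an equality. In addition, $d=1-f/2$ and $m=(u+f)/4$. Since $u^*<2$, the value $u^*$ is reached at an admissible $m<1$. The overload at that point tends to $\gamma$. ∎

**Proof of Theorem 3: The Critical Menu Size:**

All limits are as $\kappa\to0$, with $n$, $x$ and $b$ fixed. Put
$$A=x_0/\kappa=\Lambda-\ln(b\Lambda).$$
Write $\mathbb P_\theta$ for the law in state $\theta$, and $e_i$ for the state in which only $i$ is high. In a state $\theta\ne0$, an *error* is a failure to adopt a high alternative.

Let $\ell_\theta$ be the final payoff lost relative to full information, divided by $\kappa$. In state $0$ it equals $A$ if the DM adopts and zero otherwise. In the other states it lies in $[(1-x_0)/\kappa,1/\kappa]$ after an error and is zero otherwise. Starting from log odds $z$, maximizing the expected payoff is equivalent to minimizing
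$$L=\sum_\theta e^{\theta\cdot z}\,\mathbb E_\theta[\tau+\ell_\theta].$$
It suffices to consider strategies with $L\le\inf L+o(1)$. Let $q=\mathbb P_0(\text{adopt})$.

We use three standard consequences of (1):

- The expected change in $z_i$ under $\mathbb P_\theta$ is $(2\theta_i-1)\mathbb E_\theta T_i$.
- At a stopping time $t\le\tau$, $d\mathbb P_\theta/d\mathbb P_0=e^{\theta\cdot(z(t)-z(0))}$.
- The log odds of a low alternative ever rise by $u$ with probability at most $e^{-u}$. The same bound holds for a fall in the log odds of a high alternative.

To *screen $i$ down to $\zeta$* means to learn about $i$ until $z_i\le\zeta$ or $z_i$ reaches an upper threshold $U_i$. In the latter case $i$ is adopted and learning ends. Starting from $z_i\in(\zeta,U_i)$, the expected duration is at most $z_i-\zeta$ if $i$ is low, and at most $U_i-z_i$ if $i$ is high.

The *two-round strategy* screens alternatives $1,\dots,n$ in turn down to $-2\ln\Lambda$. It then screens them in turn down to $-\Lambda$, and finally takes the outside option.

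We first solve the problem, up to $o(1)$, when all beliefs are small. Let $\eta=(\ln\Lambda)^2/\Lambda$ and
$$\mathcal Z=\Big\{z:\ \max_iz_i=\ln\eta,\ \ \min_iz_i\ge-\Lambda/\sqrt{\ln\Lambda}\Big\}.$$
Define
$$\alpha_i=\Lambda-z_i+\max_{j\ne i}z_j,\qquad C(z)=\sum_i\big(z_i+\Lambda+1+e^{z_i}\alpha_i\big).$$

**LEMMA A4:** *Let $n\ge3$ and $\Delta=\ln((n-2)/b)$. Uniformly over $z\in\mathcal Z$:*

*(i) Every strategy has $L\ge C(z)+\Delta q-o(1)$.*

*(ii) Some strategy has $L\le C(z)+\min\{\Delta,0\}+o(1)$.*

*Proof of (i).* Keep only the states $0,e_1,\dots,e_n$ in $L$. Let $Z=z(\tau)$, $y_j=Z_j+\Lambda$ and $\beta=\sqrt\Lambda$. Define
$$D_i=(Z_i-z_i)^++\sum_{j\ne i}(z_j-Z_j)^+-\alpha_i+\beta .$$
Under $\mathbb P_{e_i}$, taking each of the $n$ positive parts adds at most 1 in expectation. Hence
$$e^{z_i}\mathbb E_{e_i}\tau\ge e^{z_i}(\alpha_i-\beta-n)+\mathbb E_0[e^{Z_i}D_i].$$
We also have $\mathbb E_0\tau=\sum_j\mathbb E_0[z_j-Z_j]$ and $\eta\beta\to0$. It follows that
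$$L\ge C(z)-n+\mathbb E_0F-o(1),\qquad F=\ell_0+\sum_j\big[e^{Z_j}(D_j+\ell_{e_j})-y_j\big].$$
We bound $F$ outcome by outcome.

Since $D_j\ge-2\Lambda$, an alternative $j$ that is not adopted contributes at least $\mu e^{y_j}-y_j$, where $\mu=1-x_0-2\kappa\Lambda\to1$. For $\lambda\ge0$,
$$\min_y\{\mu e^y-(1+\lambda)y\}=(1+\lambda)\big(1-\ln(1+\lambda)+\ln\mu\big).\tag{A5}$$
Taking $\lambda=0$ shows that $F\ge n-o(1)$ when the outside option is taken.

Now suppose $i$ is adopted, and set $\lambda=e^{Z_i}$. Then $F\ge A-\Lambda+G$, where
$$G=-\ln\lambda+\lambda D_i+\sum_{j\ne i}(\mu e^{y_j}-y_j).$$
Since $\Delta=A-\Lambda+\ln((n-2)\Lambda)$, it remains to show that $G\ge n+\ln((n-2)\Lambda)-o(1)$. Let $j^*$ maximize $z_j$ over $j\ne i$.

*Case $\lambda\le1$.* Use $(z_j-Z_j)^+\ge z_j+\Lambda-y_j$ for every $j\ne i$. This gives
$$D_i\ge z_i+\sum_{j\ne i,j^*}(\Lambda+z_j)-\sum_{j\ne i}y_j\ge\Gamma-\sum_{j\ne i}y_j,$$
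where $\Gamma=(n-2)\Lambda-(n-1)\Lambda/\sqrt{\ln\Lambda}$. By (A5) and the inequality $(1+\lambda)(1-\ln(1+\lambda))\ge1-\lambda$,
$$G\ge-\ln\lambda+\lambda(\Gamma-n)+n-1-o(1)\ge n+\ln(\Gamma-n)-o(1).$$
This is the required bound.

*Case $\lambda>1$.* Use the same inequality for $j^*$ only, which gives $D_i\ge\ln\lambda-y_{j^*}+\beta$. For small $\kappa$ we have $1+\ln\mu\ge0$. So (A5) gives
$$G\ge\lambda\beta-\ln\lambda+\lambda\ln\lambda-(1+\lambda)\ln(1+\lambda)\ge\lambda(\beta-3)\ge\beta-3.$$
For small $\kappa$, this exceeds the required bound.

*Proof of (ii).* Order the alternatives so that $z_1\ge\dots\ge z_n$. Take $U_1=\Lambda+z_2$, and $U_j=\Lambda$ for $j\ge2$.

We evaluate the two-round strategy and a variant, the *reserve strategy*. The variant screens alternative 1 only down to $\zeta=-\ln((n-2)\Lambda)$ in the first round. It skips alternative 1 in the second round and adopts it at the end. Both strategies have expected duration $O(\Lambda)$ in every state. We list the contributions to $L$.

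*State $0$.* The two-round strategy contributes at most $\sum_j(z_j+\Lambda)+o(1)$. The reserve strategy contributes at most
$$z_1-\zeta+\sum_{j\ge2}(z_j+\Lambda)+A=\sum_j(z_j+\Lambda)+\Delta.$$

*Errors caused by a low alternative $i$ reaching $U_i$.* In a state $\theta\ne0$ these contribute at most $e^{\theta\cdot z+z_i-U_i}/\kappa\le\eta$. For $i=1$, this uses $e^{\theta\cdot z}\le e^{z_2}$.

*Other errors.* These require a high alternative $j$ to reach $-\Lambda$, which has probability at most $\kappa e^{-z_j}$. The contribution is at most 1 in state $e_j$, and at most $\eta$ in states with several high alternatives. In total it is at most $n+o(1)$ for the two-round strategy. It is at most $n-1+o(1)$ for the reserve strategy, under which alternative 1 never reaches $-\Lambda$.

*Time in states with several high alternatives.* This contributes $O(\eta^2\Lambda)=o(1)$.

*Time in state $e_j$, $j\ge2$.* If $z_j\le-2\ln\Lambda$, it contributes $O(1/\Lambda)$. Otherwise, the first round up to and including the screening of $j$ has expected duration at most $\Lambda+O(\ln\Lambda)$. That screening ends at its lower level with probability at most $\Lambda^{-2}e^{-z_j}$. Since $\alpha_j\ge\Lambda$, the contribution is at most $e^{z_j}\alpha_j+o(1)$.

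*Time in state $e_1$.* Note that $U_1-z_1=\alpha_1$. As in the preceding case, the two-round strategy contributes at most $e^{z_1}\alpha_1+o(1)$.

Under the reserve strategy, let $\epsilon\le e^{\zeta-z_1}$ be the probability that the first screening ends at $\zeta$. Its expected duration is at most $(1-\epsilon)\alpha_1$. If it ends at $\zeta$, the remaining expected time is at most $\sum_{j\ge2}(z_j+\Lambda)\le\alpha_1+(n-2)\Lambda$. The contribution is therefore at most
$$e^{z_1}\alpha_1+e^\zeta(n-2)\Lambda=e^{z_1}\alpha_1+1.$$

Adding up gives $L\le C(z)+o(1)$ for the two-round strategy and $L\le C(z)+\Delta+o(1)$ for the reserve strategy. ∎

*Proof of Theorem 3.* Return to the fixed prior $x$, with initial log odds $z$. Put $K=\sum_{\theta\ne0}e^{\theta\cdot z}$.

*Step 1: A coarse upper bound.* Use the two-round strategy with every $U_i=\Lambda$. Its expected duration is at most $n\Lambda+O(1)$ in state $0$. In any other state, the first high alternative is adopted in the first round with probability $1-O(\Lambda^{-2})$, so the expected duration is at most $\Lambda+O(\ln\Lambda)$. Its error probabilities are $O(\kappa)$, and it adopts in state $0$ with probability $O(\kappa)$. Thus
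$$\inf L\le(n+K)\Lambda+O(\ln\Lambda).\tag{A6}$$

It follows that nearly optimal strategies have error probabilities $O(\kappa\Lambda)$. Their adoption probability is therefore
$$1-(1-x)^n(1-q)+o(1).$$
We must show that $q\to1$ if $n<b+2$, and that $q\to0$ if $n>b+2$.

*Step 2: A coarse lower bound.* Let $M=1+\kappa^{-1}\max_{\theta\ne0}\mathbb P_\theta(\text{error})$. The relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ is $\sum_{i:\theta_i\ne\theta_i'}\mathbb E_\theta T_i$. If an event $H$ implies an error in state $\theta'$, the data processing inequality gives
$$\sum_{i:\theta_i\ne\theta'_i}\mathbb E_\theta T_i\ge\Lambda\,\mathbb P_\theta(H)-\ln(2M).$$
We apply this in three ways.

- Take $\theta=0$, $\theta'=e_i$ and $H=\{i\text{ not adopted}\}$. Summing over $i$ gives $\mathbb E_0\tau\ge(n-q)\Lambda-n\ln(2M)$.
- Take $\theta$ with several high alternatives, $\theta'=\theta-e_i$ and $H=\{i\text{ adopted}\}$. Summing over the high $i$ gives $\mathbb E_\theta\tau\ge(1-\kappa M)\Lambda-n\ln(2M)$.
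- Take $\theta=e_i$, $\theta'=e_j$ with $j\ne i$, and $H=\{i\text{ adopted}\}$. This gives $\mathbb E_{e_i}(T_i+T_j)\ge(1-\kappa M)\Lambda-\ln(2M)$.

Errors contribute at least a positive constant times $M-1$ to $L$. Up to $O(1)$, this absorbs the terms $\kappa\Lambda M$ and $\ln(2M)$. For $n\ge2$ we conclude that
$$L\ge(n+K)\Lambda-q\ln(b\Lambda)-O(1).\tag{A7}$$
For $n=1$, the same bound holds without the term $K\Lambda$.

For $n\ge3$ and any $k\ne i$, we can choose $j\notin\{i,k\}$ in the third inequality. The term $e^{z_i}\mathbb E_{e_i}T_k$ can then be added to the right side of (A7). Comparing with (A6), a nearly optimal strategy satisfies
$$\mathbb E_{e_i}T_k=O(\ln\Lambda)\quad\text{for all }k\ne i.\tag{A8}$$

*Step 3: One or two alternatives.* For $n=1$, immediate adoption gives $L=A$.

For $n=2$, learn about alternative 2 until its log odds have moved by $\pm\Lambda$. Adopt it if they rose, and adopt alternative 1 otherwise. This gives $L\le(1+K)\Lambda+A+O(1)$.

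In both cases, comparison with Step 2 yields $(1-q)\ln(b\Lambda)=O(1)$. Hence $q\to1$.

*Step 4: With $n\ge3$, beliefs reach $\mathcal Z$.* Let $\tau_1$ be the earlier of $\tau$ and the first time at which $\max_iz_i\le\ln\eta$. By continuity, the leader $I$ at time $\tau_1$ has odds at least $\eta$. A change of measure and (A8) give
$$\eta\,\mathbb E_0\sum_{k\ne I}T_k(\tau_1)\le\sum_i\sum_{k\ne i}\mathbb E_0\big[e^{z_i(\tau_1)}T_k(\tau_1)\big]=O(\ln\Lambda).$$
The expected time spent on alternatives other than $I$ is thus $O(\Lambda/\ln\Lambda)$.

In state $0$, equation (1) gives
$$z_k(t)\ge z_k(0)-2T_k(t)+\inf_{u\ge0}\big(u+\sqrt2W_k(u)\big),$$
and the infimum is minus a unit exponential variable. By Markov's inequality, with $\mathbb P_0$-probability tending to one,
$$\min_kz_k(\tau_1)\ge-\Lambda/\sqrt{\ln\Lambda}.$$

If $\tau_1=\tau$ on this event, some alternative that is not adopted has odds at least $\sqrt\kappa$. However,
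$$\mathbb E_0\big[e^{z_k(\tau)};\,k\text{ not adopted}\big]=e^{z_k(0)}\,\mathbb P_{e_k}(\text{error})=O(\kappa\Lambda).$$
So this possibility has probability $O(\sqrt\kappa\Lambda)$. The event $\Omega=\{\tau_1<\tau,\ z(\tau_1)\in\mathcal Z\}$ therefore has $\mathbb P_0(\Omega)\to1$.

*Step 5: Conclusion for $n\ge3$.* On $\Omega$, replace the continuation after $\tau_1$ by the strategy of Lemma A4(ii). By the likelihood ratio formula, the resulting reduction in $L$ is the $\mathbb P_0$-expectation, on $\Omega$, of the reduction in the continuation value of $L$ started from $z(\tau_1)$.

Apply Lemma A4(i) conditionally on the history at $\tau_1$. Since $\mathbb P_0(\Omega)\to1$, the reduction is at least
$$\Delta q-\min\{\Delta,0\}-o(1).$$
Near optimality forces this to be at most $o(1)$. If $n>b+2$, then $\Delta>0$ and $q\to0$. If $n<b+2$, then $\Delta<0$ and $q\to1$. ∎
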